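# Primal-dual aggregation over small bundles: the optimal number of subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems whose constraints or costs are grouped into $J$ bundles, such as the terminal subtrees of a scenario tree. Each bundle is given by a black box and depends on the decision through a vector confined to the unit ball of $\mathbf R^d$. We count rounds, each consisting of independent work on the bundles and one explicit convex subproblem.

Up to logarithmic factors, a randomized primal-dual method brings the objective gap plus the root-mean-square residual below $\delta$ in $\min\{\delta^{-1},d^{1/3}\delta^{-2/3}\}$ rounds, whatever $J$ is. For bundle costs with Lipschitz gradients it needs $\min\{\delta^{-1/2},d^{1/3}\delta^{-1/3}\}$ rounds, so for small $d$ it is faster than the accelerated gradient method. The number of calls per bundle and round is polynomial in $d$ and $\log(J/\delta)$.

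We obtain corresponding bounds for every $L^r$ norm of the residual, $1\le r<\infty$, and every Hölder exponent of the gradients. All are optimal up to logarithmic factors among randomized methods with $q$ calls per bundle and round, provided $d\ge C\log(q/\delta)$.

## 1 Primal-dual aggregation over small bundles

The problem studied in this paper is

$$\min\Big\{f(x)+\sum_{j=1}^J\pi_jf_j(A_jx)\ \Big|\ x\in X\Big\}.\tag{P}$$

Here $f:\mathbf R^n\to\mathbf R$ is convex, $X$ is a convex compact set, and the maps $A_j:\mathbf R^n\to\mathbf R^d$ are linear. The weights $\pi_j>0$ sum to one, and the functions $f_j:\mathbf R^d\to\mathbf R\cup\{+\infty\}$ are closed and convex. We call the $j$th term a *bundle*.

If $f_j$ is the indicator of a set $K_j$, the bundle is a group of arbitrarily many constraints, $A_jx\in K_j$. In a multistage stochastic program, $X$ describes the upper part of the scenario tree, $A_jx$ is the state passed to the $j$th subtree, and $f_j$ is the optimal cost of that subtree. In this situation $J$ is very large and $d$ is small.

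Let $|\cdot|$ be the Euclidean norm and $B$ the unit ball of $\mathbf R^d$. Put $|v|_S=\langle Sv,v\rangle^{1/2}$ for a positive definite matrix $S$, and $\|v\|_r=(\sum_j\pi_j|v_j|^r)^{1/r}$ for $v=(v_1,\dots,v_J)$. Throughout we assume:

**A1:** the optimal value $f_*$ of (P) is finite, and $A_jx\in B$ for all $x\in X$ and all $j$.

The data $f,X,A_j,\pi_j$ are known, while each $f_j$ is a black box. A *call* to bundle $j$ specifies a closed convex function $h$. It returns the least-norm minimizer of $f_j+h$ on $B$, the value of $f_j$ there, and its least-norm subgradient if one exists. If $f_j+h\equiv+\infty$ on $B$, the call reports this. Values, gradients, projections and proximal steps are special cases.

In a *round*, each bundle is called at most $q$ times. A call may depend on all answers from earlier rounds and on earlier answers of the same bundle in the current round. Between rounds any computation with the known data is allowed. We ask how many rounds are needed when the bound must not depend on $J$.

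Constraint aggregation goes back to Ermoliev, Kryazhimskii and Ruszczyński [8]. Davidson [6] gave a primal-dual version with a dimension-free bound of $O(\delta^{-2})$ iterations for the objective gap and the Euclidean residual. He applied it to a scenario tree by keeping the upper constraints and aggregating those of each terminal subtree. He also asked for an adaptive rule to update the aggregates and the parameters of the method.

Smoothing and proximal splitting now give the dimension-free order $\delta^{-1}$ [5, 9, 16], and acceleration gives $\delta^{-1/2}$ for smooth costs [15]. These orders are optimal when the dimension is unrestricted [1, 18]. Those lower bounds, however, do not address a problem that is large only because it has many small bundles.

The known bounds for such problems that are logarithmic in $1/\delta$ grow with $J$. Path-following decomposition [13, 19] takes about $\sqrt{Jd}\log(1/\delta)$ steps. The method of Dong et al. [7] makes only $\tilde O(Jd)$ calls in total, but chooses them sequentially. The exponent $2/3$ has appeared in other models: in parallel nonsmooth optimization, with a factor depending on the full dimension [4], and for matrix-vector products in matrix games [11].

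We show that, up to logarithmic factors, the optimal number of rounds is as follows. The lower bounds require $d\ge C\log(q/\delta)$.

| Quantity to be brought below $\delta$ | Rounds |
|---|---|
| objective gap plus $L^r$ residual, for fixed $1\le r<\infty$ | $\min\{\delta^{-1},\ (d/\delta^{r})^{1/(r+1)}\}$ |
| objective gap, when the $\nabla f_j$ are $\nu$-Hölder, $0<\nu\le1$ | $\min\{\delta^{-1/(1+\nu)},\ (d/\delta)^{1/(2+\nu)}\}$ |

In our subproblem each bundle is represented by one linear form $\langle p_j,A_jx\rangle$ and a proximal term. For a polytope $K_j$, this form is an aggregate of its inequalities, placed in the objective rather than imposed as a constraint. Each bundle adapts its own proximal term. It starts with an off-center ellipsoid fitted to $f_j$, and changes to a Euclidean term if too much discrepancy accumulates. The proof shows that this discrepancy pays for the change.

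We now define the ellipsoids. Fix a step-size $\alpha\in(0,1/2]$ and put

$$\mu=10^6\alpha^2,\qquad \tau=3d\mu,\qquad N=\lceil 2\alpha^{-1}\ln(1/\alpha)\rceil,$$

$$W_k=(1-\alpha)^{N-k},\qquad \omega_0=W_0,\qquad \omega_k=\alpha W_k\quad(1\le k\le N).$$

Thus $\omega_0\le\alpha^2$, $\omega_k\le\alpha$, $\omega_0+\dots+\omega_k=W_k$ and $W_N=1$. For a given bundle let

$$g(z)=\min_{\xi\in B}\{f_j(\xi)+2|z-\xi|\}.\tag{1}$$

This function is convex and 2-Lipschitz, satisfies $g\le f_j$ on $B$, and is evaluated by one call. Let $m(p)$ and $\Sigma(p)$ be the mean and covariance of the density on $B$ proportional to $\exp((\langle p,z\rangle-g(z))/\mu)$. We call $(\hat m,S)$ an *accurate estimate at* $p$ if

$$|\hat m-m(p)|_{\Sigma(p)^{-1}}\le\eta^2,\qquad(1-\eta^2)\Sigma(p)\preceq S\preceq(1+\eta^2)\Sigma(p),\qquad\eta=1/20.\tag{2}$$

We use the following standard consequence of log-concave rounding and sampling [12]. For a density on $B$ whose logarithm is concave and $\Lambda$-Lipschitz, $\Lambda\ge2$, estimates satisfying (2) can be computed with probability at least $1-\beta$ from $\mathrm{poly}(d,\log(\Lambda/\beta))$ values of the unnormalized density.

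**Method 1.** Set $M_j^0=0$ for all $j$. For $k=0,\dots,N$:

(1) find
$$x^k\in\operatorname{argmin}\Big\{f(x)+\sum_j\pi_jM_j^k(A_jx)\ \Big|\ x\in X\Big\},\tag{3}$$
and put $u_j^k=A_jx^k$, $s_j^k=\nabla M_j^k(u_j^k)$;

(2) let each bundle update its data and form its next model by the rules below.

Return $\bar x=\sum_k\omega_kx^k$. In the rules we omit the index $j$ from the iterates.

*Ellipsoidal phase.* Iteration $0$ belongs to this phase. If $\tau>\alpha$, the phase ends with that iteration. Otherwise set $p^0=0$ and $D_0=0$, and let $z^0$ be an estimate of $m(0)$.

For $k\ge1$, compute an estimate $(\hat m,S)$ at $p^{k-1}$ and let $\Gamma$ be the gauge of the ellipsoid

$$E=2(\hat m-z^{k-1})+S^{1/2}B.$$

If $0\notin\operatorname{int}E$ the method stops; this will not happen when all estimates are accurate. Define

$$M^k(u)=\min_w\Big\{\langle p^{k-1},w\rangle+\frac\mu2\Gamma(w-z^{k-1})^2+|u-w|\Big\}.\tag{4}$$

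Let $w^k$ attain this minimum for $u=u^k$, and set

$$z^k=z^{k-1}+\alpha(w^k-z^{k-1}),\qquad p^k=p^{k-1}+\alpha(s^k-p^{k-1}),$$

$$D_k=D_{k-1}+\omega_k|u^k-w^k|.$$

The phase ends as soon as $D_k\ge10\alpha$.

*Euclidean phases* $i=0,1,\dots$ follow. Each starts by resetting $z$ and $p$ to zero. With $\gamma_k=2^iW_k$, put

$$M^k(u)=\langle p^{k-1},u\rangle+\frac{\gamma_k}2|u-z^{k-1}|^2,$$

$$z^k=\operatorname*{argmin}_{z\in B}\Big\{f_j(z)-\langle p^{k-1},z\rangle+\frac{\gamma_k}2|u^k-z|^2\Big\},\qquad p^k=p^{k-1}+\gamma_k(u^k-z^k).$$

Phase $i$ ends as soon as $|p^k|\ge4\cdot2^i$.

All the models are convex and differentiable. Different bundles may be in different phases at the same iteration. Running the method *with scale* $\lambda>0$ means applying it to (P) with the objective divided by $\lambda$.

**Theorem 1.** *Let A1 hold, let $\beta\in(0,1/2]$, and put $\kappa=\min\{1,d\alpha\}$. Method 1 with scale $\lambda$ takes $N+1$ rounds, with $q=\mathrm{poly}(d,\log(J/(\alpha\beta)))$. With probability at least $1-\beta$, it yields $\bar x\in X$ and points $\zeta_j\in B$ with the following properties, where $C_0$ and $C_1$ are absolute constants.*

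*(i) One has*

$$f(\bar x)+\sum_j\pi_j\Big[f_j(\zeta_j)+\lambda\alpha\Big(\exp\frac{|A_j\bar x-\zeta_j|}{20\alpha}-1\Big)\Big]\le f_*+C_0\lambda\alpha\kappa .$$

*(ii) If $1\le r<\infty$, $P>0$ and $\lambda=20rP\kappa^{1/r-1}$, then*

$$f(\bar x)+\sum_j\pi_jf_j(\zeta_j)+P\|A\bar x-\zeta\|_r\le f_*+C_1rP\alpha\kappa^{1/r},$$

*where $A\bar x=(A_1\bar x,\dots,A_J\bar x)$.*

**Proof.** For (i) we may take $\lambda=1$. Give each estimate failure probability $\beta/(J(N+1))$, and assume that all estimates are accurate. Steps 1–5 concern one bundle, and Steps 2–3 concern the case $\tau\le\alpha$.

*Step 1. Points near the mean.* The function

$$h\mapsto\ln\int_B\exp(\langle h,z\rangle-g(z)/\mu)\,dz$$

has gradient $m(\mu h)$ and Hessian $\Sigma(\mu h)$. It is self-concordant, because $\mathbf EY^3\le2(\mathbf EY^2)^{3/2}$ for every centered log-concave random variable $Y$ [3, Lemma 2].

We use two standard properties of self-concordant functions [15, §4.1]. First, if $t=|h|_{\Sigma(p)}<1$, then

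$$\Sigma(p+\mu h)\succeq(1-t)^2\Sigma(p),\qquad|m(p+\mu h)-m(p)-\Sigma(p)h|_{\Sigma(p)^{-1}}\le\frac{t^2}{1-t}.\tag{5}$$

Second, if

$$|z-m(p)|_{\Sigma(p)^{-1}}\le\eta,\tag{6}$$

then $z=m(p+\mu h)$ for some $h$ with $|h|_{\Sigma(p)}\le\eta/(1-\eta)$. In particular, $z\in B$.

We also need the familiar bound (compare [10])

$$g(m(p))-g(\xi)\le\langle p,m(p)-\xi\rangle+d\mu,\qquad\xi\in B.\tag{7}$$

To verify it, let $V=(g-\langle p,\cdot\rangle)/\mu$ on $B$ and $V=+\infty$ elsewhere. Add a constant so that $\min V=V(\xi_0)=0$. By convexity,

$$t^d\int e^{-tV}=\int e^{-tV(\xi_0+v/t)}\,dv$$

is nondecreasing in $t>0$. Its logarithmic derivative at $t=1$ is $d-\mathbf EV$, so $\mathbf EV\le d$. Jensen's inequality gives (7).

Now suppose (6) holds. Apply (7) at $p+\mu h$ with comparison point $m(p)$, and at $p$ with comparison point $\xi$. Adding the two inequalities and using $\langle h,z-m(p)\rangle\le1$, we obtain

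$$g(z)-g(\xi)\le\langle p,z-\xi\rangle+\tau,\qquad\xi\in B.\tag{8}$$

*Step 2. Condition (6) holds for every pair $(z^k,p^k)$ of the ellipsoidal phase.* It holds for $k=0$. Assume it for $(z,p)=(z^{k-1},p^{k-1})$. Then (2) gives $2|\hat m-z|_{S^{-1}}<1$, so $0\in\operatorname{int}E$. Optimality in (4) gives

$$s^k-p=\mu\nabla(\Gamma^2/2)(w^k-z),\qquad|s^k|\le1,\qquad\langle s^k,u^k-w^k\rangle=|u^k-w^k|.\tag{9}$$

The vector $p$ is a convex combination of $0$ and earlier vectors $s^l$, so $|p|\le1$. Hence $\langle s^k-p,u^k-w^k\rangle\ge0$, and

$$0\le\langle s^k-p,w^k-z\rangle\le\langle s^k-p,u^k-z\rangle\le4.\tag{10}$$

The support function of $E$ is $\sigma(h)=|h|_S-2\langle z-\hat m,h\rangle$, and $\sigma^2/2$ is conjugate to $\Gamma^2/2$. Put $h=(p^k-p)/\mu$. By (9) and homogeneity, $h=\nabla(\Gamma^2/2)(z^k-z)$. If $h=0$, neither $z$ nor $p$ changes. Otherwise, by conjugacy and (10),

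$$z^k-z=\sigma(h)\nabla\sigma(h),\qquad\sigma(h)^2=\langle h,z^k-z\rangle\le4\alpha^2/\mu=4\cdot10^{-6}.\tag{11}$$

For the rest of this step, multiply primal vectors by $\Sigma(p)^{-1/2}$ and dual vectors by $\Sigma(p)^{1/2}$, so that $\Sigma(p)$ becomes $I$. Write $h=tv$ with $t>0$ and $|v|=1$. Put $y=z-m(p)$, so that $|y|\le\eta$. From (2),

$$|\sigma(v)-1+2\langle y,v\rangle|\le3\eta^2,\qquad|\nabla\sigma(v)-v+2y|\le5\eta^2.$$

In particular $0.89\le\sigma(v)\le1.11$, and (11) gives $t\le\eta^2$. Multiplying the two expansions, we get

$$\big|z^k-z-tv+2t(I+vv^T)y\big|\le(4+3\cdot1.1+5\cdot1.11)\eta^2t\le13\eta^2t.$$

By (5), $|m(p^k)-m(p)-tv|\le2\eta^2t$. Consequently

$$|z^k-m(p^k)|\le\big|\big(I-2t(I+vv^T)\big)y\big|+15\eta^2t\le(1-2t)\eta+\eta t=(1-t)\eta .$$

By (5) again, passing to the norm defined by $\Sigma(p^k)^{-1}$ multiplies lengths by at most $1/(1-t)$. This proves (6) for $(z^k,p^k)$.

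*Step 3. The balance of the ellipsoidal phase.* Call $(\zeta,c,\rho)$, with $\zeta\in B$, a *certificate* for a set $\mathcal I$ of iterations if

$$\sum_{k\in\mathcal I}\omega_k\big[f_j(\zeta)-f_j(\xi)-\langle s^k,u^k-\xi\rangle\big]\le-c\quad\text{for all }\xi\in B\cap\operatorname{dom}f_j,\tag{12}$$

and

$$\Big|\sum_{k\in\mathcal I}\omega_k(u^k-\zeta)\Big|\le\rho.$$

A convex combination of certificates for the same set is a certificate. Certificates for disjoint sets give one for their union: add the numbers $c$, add the numbers $\rho$, and average the points according to the total weights of the sets.

Expanding the updates gives

$$\begin{aligned}\langle p^k,z^k-\xi\rangle={}&(1-\alpha)\langle p^{k-1},z^{k-1}-\xi\rangle+\alpha\langle s^k,w^k-\xi\rangle\\&-\alpha(1-\alpha)\langle s^k-p^{k-1},w^k-z^{k-1}\rangle.\end{aligned}$$

Multiply by $W_k$, use (9) and (10), and sum. Since $p^0=s^0=0$,

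$$W_k\langle p^k,z^k-\xi\rangle+D_k\le\sum_{l=0}^k\omega_l\langle s^l,u^l-\xi\rangle.\tag{13}$$

Also $W_kz^k=\omega_0z^0+\sum_{l=1}^k\omega_lw^l$, and therefore

$$\Big|\sum_{l=0}^k\omega_l(u^l-z^k)\Big|\le D_k+2\alpha^2.$$

Let $\hat z^k$ attain the minimum in (1) for $z=z^k$. By Step 2 and (8),

$$f_j(\hat z^k)+2|z^k-\hat z^k|-f_j(\xi)\le\langle p^k,z^k-\xi\rangle+\tau.\tag{14}$$

Taking $\xi=\hat z^k$ shows that $|z^k-\hat z^k|\le\tau$. Hence $\{0,\dots,k\}$ has the certificate

$$(\hat z^k,\ \ D_k-W_k\tau,\ \ D_k+2\alpha^2+\tau).\tag{15}$$

Suppose the phase ends at iteration $k$, so that $D_{k-1}<10\alpha\le D_k$. We obtain a second certificate for $\{0,\dots,k\}$ by keeping the point $\hat z^{k-1}$. By (14), iteration $k$ then adds at most $\omega_k(4+\tau)$ to the sum in (12). It adds at most $2\omega_k$ to $\rho$. The second certificate is thus

$$(\hat z^{k-1},\ \ D_{k-1}-W_k\tau-4\alpha,\ \ D_{k-1}+2\alpha+2\alpha^2+\tau).$$

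Combine it with (15), using the coefficients for which the combination of $D_{k-1}$ and $D_k$ equals $10\alpha$. Since $\tau\le\alpha$ and $2\alpha^2\le\alpha$, the completed phase has a certificate with

$$c=6\alpha-\tau,\qquad\rho=14\alpha.\tag{16}$$

*Step 4. The balance of a Euclidean phase.* This is a weighted form of the usual estimate for the alternating direction method [9]. In phase $i$, the vector $p^k$ is a subgradient at $z^k$ of the restriction of $f_j$ to $B$, and $s^k-p^k=\gamma_k(z^k-z^{k-1})$. Therefore

$$\begin{aligned}&\omega_k\big[f_j(z^k)-f_j(\xi)-\langle s^k,u^k-\xi\rangle\big]\\&\quad\le-\omega_k\langle p^k,u^k-z^k\rangle-\omega_k\gamma_k\langle z^k-z^{k-1},u^k-\xi\rangle\\&\quad=\frac{\alpha}{2^{i+1}}\big(|p^{k-1}|^2-|p^k|^2\big)+\frac{\omega_k\gamma_k}2\big(|z^{k-1}-\xi|^2-|z^k-\xi|^2-|u^k-z^{k-1}|^2\big).\end{aligned}$$

The numbers $\omega_k\gamma_k$ increase and do not exceed $2^i\alpha$, while $|z^k-\xi|\le2$. The sum over the phase is therefore at most

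$$2\cdot2^i\alpha-\alpha2^{-i-1}|p|^2,$$

where $p$ is the last multiplier of the phase. Moreover $\sum\omega_k(u^k-z^k)=\alpha2^{-i}p$. This vector has norm less than $4\alpha$ before the last iteration, and hence at most $6\alpha$ after it.

The weighted average of the $z^k$ thus gives a certificate with $\rho=6\alpha$. We may take $c=6\cdot2^i\alpha$ if the phase is completed, and $c=-2\cdot2^i\alpha$ otherwise. If exactly $I$ Euclidean phases are completed, all the Euclidean iterations together have a certificate with

$$c=6\alpha(2^I-1)-2\cdot2^I\alpha=(4\cdot2^I-6)\alpha,\qquad\rho=6(I+1)\alpha.\tag{17}$$

*Step 5. Joining the phases.* Put $\varphi(\rho)=\alpha(e^{\rho/(20\alpha)}-1)$. We claim that $\{0,\dots,N\}$ has a certificate $(\zeta_j,c_j,\rho_j)$ with

$$\varphi(\rho_j)\le c_j+6\min\{\alpha,\tau\}.\tag{18}$$

There are three cases.

- Suppose $\tau\le\alpha$ and the ellipsoidal phase never ends. Use (15) with $k=N$. Then $\rho_j\le12\alpha$, so $\varphi(\rho_j)\le\rho_j\le c_j+3\tau$.
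- Suppose $\tau\le\alpha$ and the phase ends. By (16) and (17), we may take $c_j=4\cdot2^I\alpha-\tau$ and $\rho_j=(20+6I)\alpha$. Hence $\varphi(\rho_j)\le\alpha e^{1+0.3I}\le c_j+\tau$.
- Suppose $\tau>\alpha$. A minimizer of $f_j$ on $B$ gives a certificate for iteration $0$ with $c=0$ and $\rho=\alpha$. Together with (17), this gives $\varphi(\rho_j)\le4\cdot2^I\alpha=c_j+6\alpha$.

In each case $\zeta_j$ is an explicit convex combination of points returned by calls.

*Step 6. Joining the bundles.* Let $x^*$ solve (P). Optimality in (3) gives

$$f(x^k)-f(x^*)+\sum_j\pi_j\langle s_j^k,u_j^k-A_jx^*\rangle\le0.$$

Sum these inequalities with weights $\omega_k$. Then add the inequalities (12) for $\xi=A_jx^*$, with weights $\pi_j$. By convexity of $f$,

$$f(\bar x)+\sum_j\pi_j\big(f_j(\zeta_j)+c_j\big)\le f_*.$$

Since $|A_j\bar x-\zeta_j|\le\rho_j$, statement (i) follows from (18), with $C_0=2\cdot10^7$.

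For (ii), put $t=\|A\bar x-\zeta\|_r/(20r\alpha)$. Since $e^v-1\ge(v/r)^r$ for $v\ge0$, the exponential terms in (i) sum to at least $\lambda\alpha t^r$. Since $t\le\kappa^{1/r}+\kappa^{1/r-1}t^r$,

$$P\|A\bar x-\zeta\|_r\le\lambda\alpha\kappa+\lambda\alpha t^r.$$

This proves (ii) with $C_1=20(C_0+1)$. ∎

**Remark 1. Complexity bound.** Let the $f_j$ be indicators of sets $K_j$, and let $R(x)$ be the vector of distances $\operatorname{dist}(A_jx,K_j)$. Fix $r$, take $P=1$, and let $\alpha$ be a small multiple of $\max\{\delta,(\delta^r/d)^{1/(r+1)}\}$. Then

$$f(\bar x)-f_*+\|R(\bar x)\|_r\le\delta$$

after

$$O\big(\min\{\delta^{-1},(d/\delta^r)^{1/(r+1)}\}\log(2/\delta)\big)$$

rounds.

Suppose also that (P) has Lagrange multipliers $\pi_jp_j^*$ with $\|p^*\|_{r'}\le1/2$, where $1/r+1/r'=1$. Then $f(\bar x)-f_*\ge-\|R(\bar x)\|_r/2$. Hence $|f(\bar x)-f_*|\le\delta$ and $\|R(\bar x)\|_r\le2\delta$ separately. The case $r=2$ corresponds to the accuracy criterion of [6].

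**Remark 2. Origin of the construction.** The densities are those underlying simulated annealing and the entropic barrier [3, 10]. Moving $z$ and $p$ together along a monotone graph resembles the regularized Newton dynamics of [2].

The shift of the ellipsoid corrects the error in (6) in proportion to the length of the step. This is why estimates of constant relative accuracy suffice. The norm term in (4) bounds the step of each bundle separately, through (10). This is why $J$ does not enter the step-size.

### 1.1 Method 2

Theorem 1 places no regularity condition on the $f_j$. When they are smooth, one run of Method 1 also improves our estimate of the multipliers, and restarting gives a faster rate. We add the assumption:

**A2:** for some $\nu\in(0,1]$, every $f_j$ is differentiable on $\mathbf R^d$ and
$$|\nabla f_j(\xi)-\nabla f_j(\xi')|\le|\xi-\xi'|^\nu.$$

Put $r=1+\nu$, $r'=1+1/\nu$ and $\varepsilon=2C_1\alpha\kappa^{1/r}$. Write $\langle y,v\rangle_\pi=\sum_j\pi_j\langle y_j,v_j\rangle$.

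**Method 2.** Start with $y_j=\nabla f_j(0)$ and $P=1$. Repeat the following steps $1+\lceil\log_2(2\log_2(1/\alpha))\rceil$ times:

(1) apply Method 1 to the functions $f+\langle y,A\,\cdot\rangle_\pi$ and $f_j-\langle y_j,\cdot\rangle$, with the scale that Theorem 1(ii) prescribes for $r$ and $2P$;

(2) replace $y_j$ by $\nabla f_j(\zeta_j)$, and $P$ by $(2r'\varepsilon P)^{1/r'}$.

Return the last point $\bar x$.

**Theorem 2.** *Let A1 and A2 hold, and let $\beta\in(0,1/2]$. Method 2 takes $O(\alpha^{-1}\log(1/\alpha)\log\log(4/\alpha))$ rounds, with $q=\mathrm{poly}(d,\log(J/(\alpha\beta)))$. With probability at least $1-\beta$,*

$$f(\bar x)+\sum_j\pi_jf_j(A_j\bar x)-f_*\le C\alpha^{1+\nu}\min\{1,d\alpha\},$$

*where $C$ is an absolute constant.*

**Proof.** Divide the failure probability among the runs, and assume that all succeed. Assumption A2 gives

$$\frac1{r'}|\nabla f_j(\xi')-\nabla f_j(\xi)|^{r'}\le f_j(\xi')-f_j(\xi)-\langle\nabla f_j(\xi),\xi'-\xi\rangle\le\frac1r|\xi'-\xi|^r.\tag{19}$$

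The right inequality follows by integration. For the left one, apply the right one at $\xi'$ to the function $f_j-\langle\nabla f_j(\xi),\cdot\rangle$, whose minimum is at $\xi$, and minimize the resulting upper bound.

Let $y_j^*=\nabla f_j(A_jx^*)$. We show by induction that $\|y-y^*\|_{r'}\le P$ before each run. Initially this follows from A1 and A2.

Consider one run, and write $v=A\bar x-\zeta$ and $y_j^+=\nabla f_j(\zeta_j)$. The shift in step (1) leaves the objective of (P) unchanged. Theorem 1(ii) therefore gives

$$f(\bar x)+\sum_j\pi_jf_j(\zeta_j)+\langle y,v\rangle_\pi+2P\|v\|_r\le f_*+2P\varepsilon.\tag{20}$$

Optimality of $x^*$ gives $f(\bar x)-f(x^*)\ge-\langle y^*,A\bar x-Ax^*\rangle_\pi$. Adding the left inequalities (19) for $\xi=A_jx^*$ and $\xi'=\zeta_j$, we get

$$f(\bar x)+\sum_j\pi_jf_j(\zeta_j)-f_*\ge-\langle y^*,v\rangle_\pi+\frac1{r'}\|y^+-y^*\|_{r'}^{r'}.$$

Together with (20) and Hölder's inequality, this yields

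$$\frac1{r'}\|y^+-y^*\|_{r'}^{r'}+P\|v\|_r\le2P\varepsilon.$$

Thus $\|y^+-y^*\|_{r'}$ is at most the updated value $P^+$, which completes the induction. We also have $\|v\|_r\le2\varepsilon$.

Put $\bar P=(2r'\varepsilon)^\nu$. Then $\alpha^2\le\bar P\le4\varepsilon^\nu$, and

$$P^+/\bar P=(P/\bar P)^{1/r'},\qquad r'\ge2.$$

Hence both $P$ and $P^+$ are at most $2\bar P$ in the last run. By (20) and the right inequality in (19), the objective gap at $\bar x$ is at most

$$2P\varepsilon+\langle y^+-y,v\rangle_\pi+\|v\|_r^r\le12\bar P\varepsilon+4\varepsilon^r\le52\,\varepsilon^{1+\nu}.$$

This is the asserted bound. ∎

**Remark 3. Complexity bound.** Take $\alpha$ to be a small multiple of $\max\{\delta^{1/(1+\nu)},(\delta/d)^{1/(2+\nu)}\}$. This gives the second line of the table. For Lipschitz gradients, the error after $N$ rounds is $\tilde O(d/N^3)$, with no assumption on second derivatives.

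For 1-Lipschitz functions $f_j$, the corresponding bound with $\nu=0$ follows directly from Theorem 1(ii) with $r=P=1$.

## 2 Lower bounds

We now show that the rates of Section 1 cannot be improved by more than logarithmic factors when $d$ is at least logarithmic. The hard problems hide a sequence of labels, and a bundle reveals a label only to a method that already knows the preceding one. This is the pointer-chasing principle of [17]; see also the parallel lower bound of [14].

The difficulty in a convex problem is that a method may mix many guesses. We use hashing to send wrong guesses mostly to bundles other than those that check the correct one. The construction is given on a scenario tree of arbitrary depth.

### 2.1 Description of the hard problems

Fix integers $L\ge2$, $T\ge1$ and $q\ge1$. Put

$$Q=128L,\qquad M=(2TLq)^{20T},\qquad\ell=\lceil16\ln M\rceil,$$

and let $b$ be a divisor of $Q$. The set of labels is $\Omega=\{1,\dots,M\}$.

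Choose unit vectors $\phi(a)\in\mathbf R^\ell$ for $a\in\Omega$, and maps $H_1,\dots,H_{Q\ell}:\Omega\to\{1,\dots,Q\}$, such that for all $a\ne a'$,

$$\langle\phi(a),\phi(a')\rangle\le\tfrac12,\qquad\#\{k:H_k(a)=H_k(a')\}\le2\ell.\tag{21}$$

Random normalized sign vectors and random maps violate these conditions for a given pair with probabilities at most $e^{-\ell/8}$ and $e^{-\ell/3}$, respectively. A union bound shows that a suitable choice exists.

We say that a vector $u\ne0$ *names* the label $a$ if $\langle\phi(a),u\rangle\ge\frac78|u|$. Since $|\phi(a)+\phi(a')|\le\sqrt3<\frac74$, a vector names at most one label.

The tree has a root of height $T$ and offset $0$. A node of height $h\ge1$ and offset $o$ has equally likely children indexed by

$$(i,k,c),\qquad1\le i\le L,\quad1\le k\le Q\ell,\quad1\le c\le Q.$$

The child $(i,k,c)$ has height $h-1$ and offset $o+(i-1)L^{h-1}$.

Every node $v$ carries a state $x_v=(t,u,w)\in\mathbf R\times\mathbf R^\ell\times\mathbf R^\ell$. Write $[a,a']=(1,\phi(a),\phi(a'))$. The polytope $X$ is defined by two requirements.

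- At the root, $t=1$ and $u=\phi(1)$.
- At each inner node $v$ there is a nonnegative measure $\lambda$ of mass at most one on sequences $\theta=(\theta_0,\dots,\theta_L)\in\Omega^{L+1}$ such that

$$x_v=\sum_\theta\lambda(\theta)[\theta_0,\theta_L],\qquad x_{(i,k,c)}=\sum_{\theta:\,H_k(\theta_{i-1})=c}\lambda(\theta)[\theta_{i-1},\theta_i].\tag{22}$$

Divide the $Q$ leaves with the same parent and the same $(i,k)$ into bundles of $b$ leaves. Let $A_jx$ be half the concatenation of the states in bundle $j$. Give all bundles equal weight and put $f=0$. Then $d=b(2\ell+1)$ and $|A_jx|\le\sqrt3/2$. All these data are known to the method.

The hidden data are independent uniform labels $a_1,\dots,a_{L^T}$; we put $a_0=1$. For a node $v$ of height $h$ and offset $o$, define the linear function

$$G_v(t,u,w)=\big(t-\langle\phi(a_{o+L^h}),w\rangle\big)-16\big(t-\langle\phi(a_o),u\rangle\big).\tag{23}$$

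It is 22-Lipschitz. Let $\mathcal C=\{(t,u,w):|u|\le t,\ |w|\le t\}$. The set $K_j$ is the product, over the leaves $v$ of bundle $j$, of the cones $\mathcal C\cap\{G_v\le0\}$.

We take either

$$f_j=\text{the indicator of }K_j\qquad\text{or}\qquad f_j=\tfrac14\operatorname{dist}(\cdot,K_j)^{1+\nu},\quad0\le\nu\le1.\tag{24}$$

For $\nu>0$ the second choice satisfies A2. Indeed, the difference between a point and its projection on $K_j$ is a nonexpansive function of the point, and $v\mapsto|v|^{\nu-1}v$ is $\nu$-Hölder with constant at most $2$.

Call the root *active*. Call a child $(i,k,c)$ of an active node active if $c=H_k(a_o)$, where $o$ is the offset of the child. Set $x_v=[a_o,a_{o+L^h}]$ at active nodes and $x_v=0$ elsewhere. This gives a point of $X$ with $A_jx\in K_j$ for all $j$. Thus A1 holds and $f_*=0$.

Each bundle contains at most one active leaf. The bundles that contain one have total weight $b/Q^T$.

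### 2.2 The number of rounds required

As before, $R(x)$ denotes the vector of distances $\operatorname{dist}(A_jx,K_j)$.

**Theorem 3.** *Fix either choice in (24). Suppose a randomized method makes fewer than $L^T$ rounds, with at most $q$ calls per bundle and round, and returns $x\in X$. Then with probability at least $3/4$, over the labels and the method's own randomness,*

$$\|R(x)\|_r\ge\frac1{352\,(11L)^T}\Big(\frac b{Q^T}\Big)^{1/r}\qquad\text{for all }r\ge1.\tag{25}$$

**Proof.** We first show that a point violating (25) reveals the last label.

Let $v$ be an active inner node of height $h$ and offset $o$, with measure $\lambda$ as in (22). Put

$$m_i=\lambda\{\theta:\theta_i\ne a_{o+iL^{h-1}}\},\qquad0\le i\le L.$$

Let $\Delta_i$ be the average of $G_{v'}(x_{v'})_+$ over the active children $v'$ with first index $i$.

By (21), $1-\langle\phi(a),\phi(a')\rangle\in[\frac12,2]$ for $a\ne a'$. Each of these children receives all sequences whose entry $\theta_{i-1}$ is correct. Its first bracket in (23) is therefore at least $(m_i-m_{i-1})/2$.

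A sequence whose entry $\theta_{i-1}$ is wrong reaches at most a fraction $2/Q$ of these children. The average of their second brackets is therefore at most $4m_{i-1}/Q$. It follows that

$$\Delta_i\ge\tfrac12(m_i-m_{i-1})-\frac{64}Qm_{i-1},$$

or equivalently,

$$m_i\le(1+1/L)m_{i-1}+2\Delta_i.$$

Hence $m_L\le e(m_0+2\sum_i\Delta_i)$, and

$$G_v(x_v)\le2m_L-8m_0\le11\sum_{i=1}^L\Delta_i.$$

Thus $G_v(x_v)_+$ is at most $11L$ times the average of the same quantity over the active children.

At a leaf $v$ of bundle $j$ we have $G_v(x_v)_+\le44R_j(x)$. Let $\bar R$ be the average of $R_j(x)$ over the bundles containing an active leaf, and let $w$ be the last component of the root state. Induction on the height gives

$$1-\langle\phi(a_{L^T}),w\rangle\le44\,(11L)^T\bar R.$$

Since $|w|\le1$, the left side exceeds $1/8$ unless $w$ names $a_{L^T}$. By Jensen's inequality, $\|R(x)\|_r\ge(b/Q^T)^{1/r}\bar R$. So (25) holds unless $w$ names $a_{L^T}$.

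It remains to bound the probability of this event. Let $f^0$ be defined by (24) with $\mathcal C^b$ in place of $K_j$. It does not depend on the hidden labels, and $f^0\le f_j$.

Suppose a call to $f^0$ returns a point $\xi$ whose projection on $\mathcal C^b$ lies in $K_j$. Then $f_j$ and $f^0$ have the same value and least-norm subgradient at $\xi$. Furthermore, $\xi$ minimizes $f_j+h$, and every minimizer of $f_j+h$ minimizes $f^0+h$. The call to $f_j$ therefore has the same answer. The answers also agree if $f^0+h\equiv+\infty$ on $B$.

If the projection is not in $K_j$, one of its $b$ components $(t,u,w')\in\mathcal C$ has $G_v>0$. With $o$ the common offset of the leaves in the bundle, this implies

$$16\big(t-\langle\phi(a_o),u\rangle\big)<2t,$$

so $u$ names $a_o$. Thus the answer from $f^0$ determines a list of at most $b$ labels, and it is also the true answer unless $a_o$ is on that list.

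Fix the method's random choices and consider an auxiliary run. In round $s=1,2,\dots$, bundles with offset $o<s$ answer according to $f_j$, and all others answer according to $f^0$.

The history through round $s$ then depends only on $a_1,\dots,a_s$. In round $s$, the calls to a bundle with offset $o\ge s$, and their answers, depend only on $a_1,\dots,a_{s-1}$. They are independent of $a_o$, so each such call lists $a_o$ with probability at most $b/M$. The output of the auxiliary run is independent of $a_{L^T}$, and names it with probability at most $1/M$.

If none of these events occurs, the true and auxiliary runs coincide and (25) holds. Since $Jb=(LQ^2\ell)^T$, the total probability of these events is at most

$$\frac{q(L^2Q^2\ell)^T+1}{M}\le\frac14.$$

For the last inequality, put $Y=2TLq\ge4$. Then $8q\le Y^2$, $L^2Q^2\le Y^{11}$, $\ell\le Y^7$ and $M=Y^{20T}$. ∎

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $N,q\ge1$ and $d\ge C\log(2Nq)$, and put*

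$$\kappa_N=\min\Big\{1,\frac d{N\log(2Nq)}\Big\}.$$

*Consider any randomized method that makes $N$ rounds, with at most $q$ calls per bundle and round, and returns $x\in X$.*

*(i) There is a problem satisfying A1, with $f=0$ and indicator functions $f_j$, on which, with probability at least $3/4$,*

$$\|R(x)\|_r\ge cN^{-1}\kappa_N^{1/r}\qquad\text{for all }r\ge1.$$

*(ii) For every $\nu\in(0,1]$ there is a problem satisfying A1 and A2 on which, with probability at least $3/4$, the objective gap is at least $cN^{-1-\nu}\kappa_N$. The same holds with $\nu=0$ for 1-Lipschitz functions $f_j$.*

*In both cases $J\le CN^3\log(2Nq)$.*

**Proof.** Take $T=1$ and let $L$ be the power of two with $N<L\le2N$. Then $\ell=O(\log(2Nq))$. Let $b$ be the largest power of two not exceeding $\min\{Q,d/(2\ell+1)\}$. It exists if $C$ is large enough, it divides $Q$, and $b/Q$ is at least a constant multiple of $\kappa_N$.

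If $b(2\ell+1)<d$, pad $A_jx$ with zeros and leave the added coordinates unconstrained in $K_j$ and $\mathcal C^b$. This does not affect the proof of Theorem 3.

By averaging, there is a fixed choice of labels for which (25) holds with probability at least $3/4$. This gives (i). For the second choice in (24), the objective gap equals $\frac14\|R(x)\|_{1+\nu}^{1+\nu}$, which gives (ii). Finally, $J\le LQ^2\ell$. ∎

**Remark 4. Trees with small nodes.** In Theorem 4 the first-stage decision is large. The exponents of $N$ remain optimal when every node of the tree is small.

Fix $\epsilon>0$, choose $L\ge1408^{1/\epsilon}$ and $b=1$, and let $T$ grow. The decision at an inner node is the list of states passed to its children. It has $O(L^3\ell^2)$ coordinates, which is polylogarithmic in $Nq$ for $N=L^T-1$. Nevertheless, (25) gives a residual of order at least $N^{-1-1/r-\epsilon}$. Under A2 it gives an objective gap of order at least $N^{-2-\nu-2\epsilon}$.

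**Remark 5. The role of A1.** The bound on each $|A_jx|$ cannot be replaced by a mean-square bound. For $T=b=1$, (22) gives $\|Ax\|_2^2\le1/Q$ on $X$.

Multiply all $A_j$, and the ball used in the calls, by $\sqrt Q$. Then $\|Ax\|_2\le1$ still holds. Since the $K_j$ are cones, the same proof gives $\|R(x)\|_2\ge c/L$ after fewer than $L$ rounds. Under a purely Euclidean normalization, order $\delta^{-1}$ rounds are therefore necessary even for bundles of logarithmic dimension.

## 3 Conclusions

For problems made of many bounded, low-dimensional bundles, we have determined up to logarithmic factors the best number of rounds that can be guaranteed independently of the number of bundles. The characterization holds once $d\ge C\log(q/\delta)$. The error after $N\ge d$ rounds is of order $d^{1/2}N^{-3/2}$ for the Euclidean residual criterion, and of order $dN^{-3}$ for costs with Lipschitz gradients. These rates are attained by letting each bundle adapt its own aggregate and proximal term. In this model, that gives an answer to the question about adaptive strategies raised in [6].

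The results concern rounds rather than running time. Subproblem (3) contains no black boxes, but its size grows with $J$. The constants are large, and the ellipsoids are obtained by sampling. We have not settled whether a deterministic method with polynomial work per bundle attains the same rates, or what the optimal rates are when $d$ is below the logarithmic threshold.
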